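# Sharp Thresholds for Efficient Active Learning of Halfspaces with Band-Averaged Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of $d$-dimensional homogeneous halfspaces when the Massart noise bound $\eta<\frac12$ holds only *on average over each thin band* around a hyperplane, the labels being otherwise adversarial. Under the Gaussian distribution, $\tilde O(d\ln\frac1\epsilon)$ labels always determine the target to accuracy $\epsilon$, although it need not be the halfspace of smallest error. For efficient learners, the label complexity is a staircase in $\eta$ with explicit steps $\eta_1\approx0.239$, $\eta_3\approx0.300$, $\eta_5,\ldots\to\frac12$. Below $\eta_1$, the perceptron procedure of Zhang and Li (2021) still needs only $\tilde O(d\ln\frac1\epsilon)$ labels. Between $\eta_{k-2}$ and $\eta_k$, we give a polynomial-time algorithm that uses $\tilde O(d^{k/2}\ln\frac1\epsilon)$ labels, and we prove a matching lower bound for active statistical query algorithms.

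## 1 Introduction

Most efficient active learners for halfspaces choose their queries in the same way. They keep a unit vector $w$ and request labels in the band $B_{w,b}=\{x:|\langle w,x\rangle|\le b\}$ (Balcan et al., 2007). Zhang and Li (2021) showed that perceptron updates on such examples learn a target $w^\star$ from $\tilde O\big(\frac{d}{(1-2\eta)^2}\,\mathrm{polylog}\frac1\epsilon\big)$ labels under $\eta$-Massart noise, that is, when each label is wrong with probability at most $\eta$. Their analysis controls the function
$$\psi_{D,b}(w)=\mathbb E\big[\,y\langle w^\star,x\rangle \mid x\in B_{w,b}\big].$$

This function is an average over a band, and the algorithm only makes updates with examples drawn from bands. The noise assumption, however, is made at every point. We consider what is left when it too is made only on bands. Write $h_w(x)=\mathrm{sign}\langle w,x\rangle$.

**Definition 1 (Band noise condition).** Let $\eta\in[0,\frac12)$ and $b_0\in(0,1]$. A distribution $D$ on $\mathbb R^d\times\{\pm1\}$ has *$(\eta,b_0)$-band noise* with respect to a unit vector $w^\star$ if
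$$\mathbb P_D\big(y\ne h_{w^\star}(x)\mid x\in B_{w,b}\big)\le\eta\quad\text{for all unit }w\text{ and all }b\in(0,b_0].$$

Massart noise is a special case. Band noise also allows deterministic labels, and regions of constant probability in which every label is wrong. The Bayes classifier need not be a halfspace. Two questions arise:

1. Does the condition determine $w^\star$? If so, can $w^\star$ be found in polynomial time for every $\eta<\frac12$?
2. For which $\eta$ is the pointwise assumption dispensable, in the sense that efficient learning still takes a number of labels nearly linear in $d$?

**Our results.** We answer both questions for standard Gaussian examples. For odd $k$, let $E_k$ be the $L_1$ distance, under $N(0,1)$, from the sign function to the polynomials of degree at most $k$. Put $\eta_k=(1-E_k)/2$. Up to logarithmic factors, the number of labels needed to recover $w^\star$ is as follows.

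| Band noise rate | Unbounded time | Polynomial time |
|---|---|---|
| $\eta<\eta_1\approx0.239$ | $d$ | $d$ |
| $\eta_1<\eta<\eta_3\approx0.300$ | $d$ | $d^{3/2}$ |
| $\eta_{k-2}<\eta<\eta_k$ | $d$ | $d^{k/2}$ |

All the upper bounds grow nearly linearly in $\ln\frac1\epsilon$ (Theorem 8). The superlinear lower bounds hold in the active statistical query model (Theorem 9).

So the pointwise assumption is dispensable below $\eta_1$. The update of Zhang and Li works up to this rate, and no efficient statistical query learner with a nearly linear number of labels goes further. Above $\eta_1$ the pointwise assumption saves a polynomial factor, whose degree is $\Theta((1-2\eta)^{-2})$ as $\eta\to\frac12$. The rate $\eta_1$ is also the exact point beyond which $w^\star$ can fail to be the best halfspace (Proposition 10).

**Techniques.** Two halfspaces $h_u$ and $h_{u'}$ disagree almost everywhere on the hyperplane $(u+u')^\perp$. Hence $w^\star$ beats any rival in a duel held on a thin band around their bisector, even a rival with smaller overall error. These duels replace error minimization in our algorithm.

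To produce candidates for the duels, we note that when $\eta<\eta_k$, the labels in a thin band correlate with a degree-$k$ polynomial in the direction of $w^\star$. This direction can be partly recovered from $\tilde O(d^{k/2})$ labels.

For the lower bound, $L_1$ duality supplies a labeling of overall noise rate $\eta_k$ that hides all moments up to degree $k+1$. The difficulty is that it must obey the noise bound on *every* thin band. We show that it does, with an arbitrarily small loss, by counting the zeros of an exponential sum. This is why the upper and lower thresholds coincide.

## 2 Related work

**Pointwise noise conditions.** Efficient learning under Massart noise and structured marginals was developed by Awasthi et al. (2015, 2016), Yan and Zhang (2017), Diakonikolas et al. (2020), Zhang et al. (2020), and Zhang and Li (2021). Li and Zhang (2024) treat Tsybakov noise. In these models no label is wrong with probability above $\frac12$.

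**Adversarial noise.** The closest earlier guarantees are those of Awasthi et al. (2017) and Shen (2021), who tolerate arbitrary noise of total mass $O(\epsilon)$. Such noise has a small constant rate in every band of width $\Omega(\epsilon)$, which is what makes localization work. Our results reach every band rate below $\frac12$. Balcan and Feldman (2013) allow noise that is nearly uncorrelated with the learner's queries. Agnostic learners (Kalai et al., 2008) take time $d^{\mathrm{poly}(1/\epsilon)}$ and aim at the smallest error, which by Proposition 10 does not recover $w^\star$. We know of no earlier study of Definition 1.

**Ideas that we borrow.** The procedure Optimize and its regret analysis are from Zhang and Li (2021), who build on Zhang et al. (2020). Taking random steps along singular vectors of moment tensors in a band is from Diakonikolas et al. (2022). Our tensor estimator is of the kind used for single- and multi-index models, where the rate $d^{k/2}$ is familiar (Damian et al., 2024, 2025). Hard instances from $L_1$ duality appear in Diakonikolas et al. (2021), and our query bound follows the correlation method of Feldman et al. (2017). The selection step is modeled on Scheffé tournaments (Devroye and Lugosi, 2001). The number $0.239$ is also the breakdown point of $\ell_1$ decoding for real-valued responses (Dwork et al., 2007), where it arises from the same Gaussian integral.

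## 3 Preliminaries

Throughout, $d\ge3$ and $x\sim N(0,I_d)$. The learner knows $\eta$ and $b_0$. It may draw unlabeled examples and request their labels. Its goal is a unit vector within distance $\epsilon$ of $w^\star$, with probability at least $1-\delta$. Such a vector has error at most $\mathrm{err}(h_{w^\star})+\epsilon$.

We write $\hat w=w/\|w\|$, with $\hat 0$ an arbitrary fixed unit vector. The distribution $D$ conditioned on $B_{w,b}$ is denoted $D_{w,b}$ and is sampled by rejection. Under $D_{w,b}$, the projection of $x$ onto $w^\perp$ is standard Gaussian. The letter $z$ denotes an $N(0,1)$ variable. For unit $u,u'$ and $t>0$,
$$\tfrac13\min(t,1)\le\mathbb P(|z|\le t)\le t,\qquad \mathbb P(h_u\ne h_{u'})\le\tfrac12\|u-u'\|.\tag{1}$$

For odd $k$, let $p_k$ minimize $\mathbb E|\mathrm{sign}(z)-p(z)|$ over polynomials of degree at most $k$. By convexity and symmetry we may take $p_k$ odd. The minimum is $E_k=1-2\eta_k$. Define
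$$g_k(t)=\mathrm{sign}\big(\mathrm{sign}(t)-p_k(t)\big).$$

**Lemma 2.** The thresholds satisfy $\eta_1<\eta_3<\cdots\to\frac12$. For each odd $k$:

1. $g_k$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k+1$, and $\mathbb P(g_k(z)\neq\mathrm{sign}(z))=\eta_k$.
2. There is a constant $C_k$ such that the labels $y=g_k(\langle w^\star,x\rangle)$ have noise rate at most $\eta_k+C_kb$ in every band of width $b$.

Moreover, $p_1(t)=t/t_*$ with $t_*=\sqrt{2\ln2}$, and $\eta_1=\mathbb P(|z|>t_*)$.

The proof is in Appendix A. Numerically, $g_3$ flips the labels with $0.933<|z|<1.959$, which gives $\eta_3\approx0.300$. It is known that $E_k=\Theta(k^{-1/2})$ (Diakonikolas et al., 2010, 2021).

The next lemma converts the noise condition into a moment inequality.

**Lemma 3.** Let $w,v$ be orthonormal with $w^\star=\cos\theta\,w+\sin\theta\,v$ and $\theta\in(0,\pi)$. Under $(\eta,b_0)$-band noise, for $b\le b_0$,
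$$\mathbb E_{D_{w,b}}\big[y\,p_k(\langle v,x\rangle)\big]\ge2(\eta_k-\eta)-\frac{2b}{\sin\theta}.$$

*Proof.* In the band, $\mathbb E[y\,h_{w^\star}(x)]\ge1-2\eta$. We have $h_{w^\star}(x)=\mathrm{sign}\langle v,x\rangle$ unless $|\langle v,x\rangle|\le b/\sin\theta$, which has probability at most $b/\sin\theta$. Replacing the sign by $p_k$ changes the expectation by at most $E_k$. ∎

An *active statistical query* (Balcan and Feldman, 2013) consists of a filter $\chi:\mathbb R^d\to[0,1]$, a function $\phi(x,y)\in[-1,1]$, and tolerances $\tau_0,\tau$. If $\mathbb E\chi\ge\tau_0$, the answer is within $\tau$ of $\mathbb E[\chi\phi]/\mathbb E\chi$. Otherwise it is arbitrary. Answering by sampling takes on the order of $\tau^{-2}$ labels, and this is the measure of label cost in the model.

## 4 Algorithm

The algorithm halves a bound $r$ on the distance to $w^\star$ in each phase. It uses the constants
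$$\gamma=1-2\eta,\qquad c_1=\min\Big(\frac\gamma{16},\frac{b_0}2\Big),\qquad c_2=\frac{\gamma c_1}{24},\qquad W=\sqrt{8\ln(2/c_2)}.$$
In a phase with bound $r$, put $\rho=c_2r$, and call a unit vector *good* if it is within $\rho$ of $w^\star$.

**Algorithm 1 (Main algorithm).**

1. Set $J=\lceil\log_2\frac2\epsilon\rceil$, $\delta'=\frac\delta{2J}$ and $r=2$. Let $w$ be any unit vector.
2. Repeat $J$ times:
   - Build a list $L$ of unit vectors that contains a good one with probability at least $1-\delta'$.
   - Set $w\leftarrow\mathrm{Select}(w,r,L)$ and $r\leftarrow r/2$.
3. Return $w$.

The list comes from a net, from repeated calls to Optimize, or from repeated calls to Climb. In the lemmas of this section, $D$ has $(\eta,b_0)$-band noise, $w$ is a unit vector, and $\|w-w^\star\|\le r\le2$.

### 4.1 Procedure Select and its guarantees

**Algorithm 2 (Select).**

1. Draw $\lceil(W/c_2)^2\ln(|L|/\delta')\rceil$ labeled examples from $D_{w,Wr}$.
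2. Delete from $L$ every vector farther than $2r$ from $w$.
3. For each pair $u,u'\in L$ with $\|u-u'\|\ge r/4$, let $a$ be the normalization of $u+u'$. Say that $u$ *wins its duel* with $u'$ if the sample mean of
$$Z_{u,u'}=\tfrac12\,y\,\big(h_u(x)-h_{u'}(x)\big)\,\mathbf 1\{x\in B_{a,c_1r}\}$$
is positive.
4. Return a vector that wins all of its duels, or $w$ if there is none.

**Lemma 4.** If $L$ contains a good vector, then with probability at least $1-\delta'$, Select returns a vector within $r/2$ of $w^\star$.

All duels share one sample, so the number of labels is only logarithmic in $|L|$. The proof is in Appendix B.

### 4.2 Procedure Optimize and its guarantees

Let $\Delta=\eta_1-\eta>0$. We run the procedure of Zhang and Li in its randomized output mode, with
$$b=\min(b_0,\Delta\rho/28),\qquad T=\lceil16d/(\Delta c_2)^2\rceil,\qquad \alpha=r/\sqrt{dT}.$$

**Algorithm 3 (Optimize).**

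1. Set $w_1=w$.
2. For $t=1,\ldots,T$, draw $(x_t,y_t)\sim D_{\hat w_t,b}$, and let $w_{t+1}$ be the projection of $w_t+\alpha y_tx_t$ onto the ball of radius $r$ around $w$.
3. Return $\pm\hat w_t$, with $t\in[T]$ and the sign chosen uniformly.

**Lemma 5.** If $\eta<\eta_1$, Optimize returns a good vector with probability at least $\frac14$.

The proof is in Appendix C. The threshold is tight for this update: for the labels $g_1(\langle w^\star,x\rangle)$, its expectation vanishes at every $w\perp w^\star$.

### 4.3 Procedure Climb and its guarantees

Now let $k\ge3$ be odd and $\Delta=\eta_k-\eta>0$. We need a weak way of finding a direction.

**Lemma 6.** There are a constant $c=c(k,\Delta)\in(0,1)$ and a procedure Direction with the following property. Let $x$ be standard Gaussian in a space of dimension at most $d$, let $y\in\{\pm1\}$, and suppose $\mathbb E[y\,p_k(\langle v,x\rangle)]\ge\Delta$ for a unit vector $v$. Direction uses $O_{k,\Delta}(d^{k/2}\,\mathrm{polylog}\,d)$ examples and $O_{k,\Delta}(d^{O(k)})$ time. It returns a unit vector $e$ with $\mathbb P(\langle e,v\rangle\ge c)\ge c$.

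The labels may correlate with many directions other than $v$, and a duel cannot detect a small improvement. We therefore take a constant number of steps without checking them. Set
$$b=\min(b_0,\Delta\rho/4),\qquad \alpha=c\rho/4,\qquad M=\lceil8/(cc_2)^2\rceil.$$

**Algorithm 4 (Climb).**

1. Set $u_0=\pm w$, with a uniform sign.
2. For $i=0,\ldots,M-1$, run Direction on examples from $D_{u_i,b}$ projected onto $u_i^\perp$, obtaining $e_i$. Set $u_{i+1}=\sqrt{1-\alpha^2}\,u_i+\alpha e_i$.
3. Return one of $u_0,\ldots,u_M$, chosen uniformly.

**Lemma 7.** If $\eta<\eta_k$, Climb returns a good vector with probability at least $c^M/(2M+2)$.

This probability does not depend on $d$ or $r$. Lemmas 6 and 7 are proved in Appendix D.

## 5 Performance guarantees

**Theorem 8.** Let $D$ have a standard Gaussian marginal and $(\eta,b_0)$-band noise. Let $\epsilon,\delta\in(0,1)$ and $J=\lceil\log_2\frac2\epsilon\rceil$. With probability at least $1-\delta$, Algorithm 1 returns a vector within $\epsilon$ of $w^\star$. It can be implemented with the following numbers of labels.

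1. For every $\eta<\frac12$, without a time bound: $O_{\eta,b_0}\big(J(d+\ln\frac J\delta)\big)$.
2. For $\eta<\eta_1$, in polynomial time: $O_{b_0}\big(\frac{d}{(\eta_1-\eta)^2}\,J\ln\frac J\delta\big)$.
3. For $\eta<\eta_k$ with $k\ge3$ odd, in polynomial time for fixed $k,\eta,b_0$: $O_{k,\eta,b_0}\big(d^{k/2}\,\mathrm{polylog}(d)\,J\ln\frac J\delta\big)$.

The constant in part 3 is large: it is exponential in a power of $1/(\eta_k-\eta)$. The next theorem shows that the exponents of $d$ and the thresholds are tight.

**Theorem 9.** Let $k$ be odd, let $\eta_k<\eta<\frac12$, and let $b_0\le(\eta-\eta_k)/C_k$. There is a constant $C'_k$ such that the following holds for all $N\ge4$. Consider an algorithm that makes at most $N$ active statistical queries, all with
$$\tau_0\ge\frac1N\qquad\text{and}\qquad\tau\ge C_k'\Big(\frac{\ln^4N}{d}\Big)^{(k+2)/4}.$$
For some Gaussian instance with $(\eta,b_0)$-band noise and some valid oracle, it returns a unit vector within distance $1$ of $w^\star$ with probability at most $N^{-3}+4/d$.

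Thus any successful algorithm with $N=2^{d^{o(1)}}$ must ask a query of label cost $\tau^{-2}\ge d^{(k+2)/2-o(1)}$. For $\eta_k<\eta<\eta_{k+2}$, this matches Theorem 8. The proof is in Appendix E.

For $k=1$, the conclusion holds already at $\eta=\eta_1$ and for bands of every width. Indeed, conditioning a centered Gaussian on a symmetric slab cannot increase $\mathbb P(|\langle w^\star,x\rangle|>t_*)$ (Šidák, 1967).

Error minimization breaks down at the same first threshold, as shown in Appendix F.

**Proposition 10.** Under $(\eta,b_0)$-band noise with $\eta\le\eta_1$, the classifier $h_{w^\star}$ has the smallest error among homogeneous halfspaces. For every $\eta\in(\eta_1,\frac12)$, there are $b_0>0$ and an instance in which it does not.

**Remark 11 (Unlabeled examples and additional adversarial noise).** With $k,\eta,b_0$ fixed, the algorithm and its analysis use only bands of width $\Omega(\epsilon)$. Each label therefore costs $O(1/\epsilon)$ unlabeled examples in expectation. Suppose also that labels with band noise rate $\eta'<\eta$ are then altered arbitrarily with total probability $\nu$. By (1), the rate in a band of width $b$ rises by at most $3\nu/b$. So Theorem 8 continues to hold for all $\epsilon\ge C\nu$, where $C$ does not depend on $d$ or $\nu$.

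**Remark 12 (Membership queries).** If the learner may request the label of any point it constructs, the staircase disappears. For every fixed $\eta<\frac12$, there is then a polynomial-time learner that makes $O(dJ\ln\frac J\delta)$ queries. The proof, at the end of Appendix D, uses the gradient queries of Diakonikolas et al. (2024).

### 5.1 Proof of Theorem 8

By Lemma 4, each phase preserves the invariant $\|w-w^\star\|\le r$ with probability at least $1-2\delta'$. After $J$ phases, $r\le\epsilon$. It remains to build the lists.

For part 1, let $L$ be a $\rho$-net of the spherical cap of radius $r$ around $w$. It can be chosen with $|L|\le(3/c_2)^d$, so Select uses $O(d+\ln\frac1{\delta'})$ labels.

For part 2, run Optimize $\lceil4\ln\frac1{\delta'}\rceil$ times and apply Lemma 5. Here $\gamma>\frac12$, so $c_2$ is bounded below in terms of $b_0$ alone.

For part 3, run Climb $\lceil(2M+2)c^{-M}\ln\frac1{\delta'}\rceil$ times and apply Lemma 7. Each run calls Direction $M$ times. ∎

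## 6 Conclusions and open problems

Under the Gaussian distribution, bounding the noise on thin bands is enough to recover a halfspace in polynomial time for every fixed $\eta<\frac12$. The label cost of doing so is governed by the $L_1$ approximation of the sign function. Our results do not cover other marginals, and it would be interesting to know whether every $\eta<\frac12$ is tractable under the well-behaved distributions of Zhang and Li (2021). We also leave open the behavior at $\eta=\eta_k$ for $k\ge3$, and whether part 3 of Theorem 8 can be made polynomial in $1/(\eta_k-\eta)$.

## A Proof of Lemma 2

Let $n=(k+1)/2$.

**Orthogonality.** Since $p_k$ is odd, $\mathrm{sign}(z)-p_k(z)\ne0$ almost surely. Differentiating the objective at its minimizer gives $\mathbb E[g_k(z)q(z)]=0$ for every $q$ of degree at most $k$. As $g_k$ is odd, this extends to degree $k+1$. Consequently
$$\mathbb E[g_k(z)\,\mathrm{sign}(z)]=\mathbb E\big[g_k(z)(\mathrm{sign}(z)-p_k(z))\big]=E_k,$$
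which proves item 1.

**Sign changes.** On $(0,\infty)$ we have $g_k=\mathrm{sign}(1-p_k)$, which is $+1$ near $0$. The polynomial $1-p_k$ has at most $n+1$ terms, so by Descartes' rule it has at most $n$ positive roots. If $g_k$ changed sign at fewer than $n$ positive points $t_i$, then $t\prod_i(t_i^2-t^2)$ would have degree at most $k$ and the same sign as $g_k$. This contradicts orthogonality. So there are exactly $n$ sign changes $0<t_1<\cdots<t_n$.

This count applies to every odd minimizer, and $1-p_{k-2}$ has at most $n-1$ positive roots. Hence $E_k<E_{k-2}$. Polynomials are dense in Gaussian $L_1$, so $E_k\to0$.

**Hyperplanes.** Let $R$ be the norm of a standard Gaussian vector in the plane, so that $\mathbb P(R>t)=e^{-t^2/2}$. For $\lambda>0$, define
$$\Lambda(\lambda)=\mathbb E\,g_k(R/\sqrt\lambda)=\lambda\int_0^\infty g_k(t)\,t\,e^{-\lambda t^2/2}\,dt=1+2\sum_{i=1}^n(-1)^ie^{-\lambda t_i^2/2}.$$
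At $\lambda=1$, the derivatives of the integral of orders $0,\ldots,n-1$ are multiples of $\mathbb E[g_k(z)z^j]$ for $j=1,3,\ldots,k$. They all vanish. So $\Lambda$ has a zero of order at least $n$ at $1$, and $\Lambda'$ has one of order at least $n-1$.

Now $\Lambda'$ is a nontrivial combination of $n$ distinct exponentials. By Rolle's theorem it has at most $n-1$ real zeros, counted with multiplicity. It therefore has no zero in $(1,\infty)$. It is positive for large $\lambda$, where the term $i=1$ dominates. Thus $\Lambda$ is increasing on $[1,\infty)$.

In polar coordinates, $|z|=R|\cos\Theta|$ with $\Theta$ uniform and independent of $R$. For $0<\sigma\le1$, it follows that
$$\mathbb E\,g_k(\sigma|z|)=\mathbb E\,\Lambda\Big(\frac1{\sigma^2\cos^2\Theta}\Big)\ge\mathbb E\,\Lambda\Big(\frac1{\cos^2\Theta}\Big)=E_k.$$
Let $F=\{t\neq0:g_k(t)\ne\mathrm{sign}(t)\}$. We have shown that $\mathbb P(\sigma z\in F)\le\eta_k$ for all $\sigma\in[0,1]$.

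**Bands.** Under $D_{w,b}$, the variable $\langle w^\star,x\rangle$ has the form $\sigma z+s$, with $\sigma\in[0,1]$ and $|s|\le b$. It lies in $F$ only if $\sigma z\in F$ or $\sigma z$ is within $b$ of one of the $2n$ points $\pm t_i$.

Suppose $b\le t_1/2$. For $|t|\ge t_1/2$, the density of $\sigma z$ at $t$ is at most $1/(|t|\sqrt{2\pi e})\le1/(2t_1)$. So the noise rate is at most $\eta_k+2nb/t_1$. For $b>t_1/2$ this bound is trivial. This proves item 2 with $C_k=(k+1)/t_1$.

Finally, for $k=1$ the equation $\Lambda(1)=0$ gives $t_1=\sqrt{2\ln2}$, and $p_1(t_1)=1$. ∎

## B Guarantees of Select: proof of Lemma 4

Fix a good $u\in L$. It is within $r+\rho\le2r$ of $w$, so it is not deleted. Let $u'$ be an opponent. Put $b=c_1r\le b_0$, $B=B_{a,b}$ and $Z=Z_{u,u'}$.

We first bound $\mathbb P(h_u=h_{u'}\mid B)$. It is zero if $u'=-u$. Otherwise write $u=\cos\varphi\,a+\sin\varphi\,e$ and $u'=\cos\varphi\,a-\sin\varphi\,e$, where $e\perp a$ is a unit vector and $\sin\varphi=\|u-u'\|/2\ge r/8$. On $B$, the two classifiers disagree unless $|\langle e,x\rangle|\le8b/r$. Hence $\mathbb P(h_u=h_{u'}\mid B)\le8c_1\le\gamma/2$.

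Pointwise, $\frac12y(h_u-h_{u'})\ge y\,h_{w^\star}-2\cdot\mathbf 1\{h_u\ne h_{w^\star}\}-\mathbf 1\{h_u=h_{u'}\}$. The noise condition and (1) give
$$\mathbb E_D Z\ge\Big(\gamma-\frac\gamma2\Big)\mathbb P(B)-\rho\ge\frac{\gamma b}6-\rho=3\rho.$$

Next we restrict to the sampled band $B_{w,Wr}$. If $Z\ne0$, then one of $h_u,h_{u'}$ disagrees with $h_w$. Let $u''$ be either candidate, and let $R$ be the norm of the projection of $x$ onto a plane containing $u''$ and $w$. The event $h_{u''}\ne h_w$ has probability at most $r$ and is independent of $R$. On this event,
$$|\langle w,x\rangle|\le|\langle u''-w,x\rangle|\le2rR.$$
So the points outside $B_{w,Wr}$ contribute at most $2re^{-W^2/8}=\rho$ to $\mathbb E_D|Z|$. Since $\mathbb P(B_{w,Wr})\le Wr$, the mean of $Z$ under $D_{w,Wr}$ is at least $2c_2/W$.

By Hoeffding's inequality and a union bound over $u'$, the vector $u$ wins all of its duels with probability at least $1-\delta'$. In that case, since $Z_{u',u}=-Z_{u,u'}$, any vector that wins all of its duels is within $r/4$ of $u$. It is then within $r/4+\rho\le r/2$ of $w^\star$. ∎

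## C Guarantees of Optimize: proof of Lemma 5

Let $u$ be a unit vector at angle $\theta$ from $w^\star$, and write $w^\star=\cos\theta\,u+\sin\theta\,v$ with $v\perp u$. Lemma 3 with $p_1(t)=t/t_*$ gives
$$\psi_{D,b}(u)\ge-b+\sin\theta\;\mathbb E_{D_{u,b}}[y\langle v,x\rangle]\ge2t_*\Delta\sin\theta-(1+2t_*)b\ge2\Delta\sin\theta-4b.$$
The final bound is immediate if $\sin\theta=0$.

The feasible ball contains $w^\star$, so
$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-2\alpha\,y_t\langle w^\star-w_t,x_t\rangle+\alpha^2\|x_t\|^2.$$
We have $|\langle w_t,x_t\rangle|\le3b$ and $\mathbb E\|x_t\|^2\le d$. Summing over $t$ and taking expectations,
$$\frac1T\sum_{t=1}^T\mathbb E\,\psi_{D,b}(\hat w_t)\le3b+r\sqrt{d/T}.$$

Let $\theta$ now be the angle between $w^\star$ and a uniformly chosen $\hat w_t$. The two bounds give
$$\mathbb E\sin\theta\le\frac{7b+r\sqrt{d/T}}{2\Delta}\le\frac\rho4.$$
So $\sin\theta\le\rho/2$ with probability at least $\frac12$. In that case one of $\pm\hat w_t$ is within $\sqrt2\sin\theta\le\rho$ of $w^\star$. ∎

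## D Guarantees of Climb

### Proof of Lemma 6

Let $H_j$ be the orthonormal Hermite polynomials and $\mathbf H_j(x)$ the Hermite tensors. They satisfy $\langle\mathbf H_j(x),v^{\otimes j}\rangle=H_j(\langle v,x\rangle)$ for unit $v$, and
$$\mathbb E\langle\mathbf H_j(x),S\rangle^2\le\|S\|_F^2\quad\text{for every tensor }S.\tag{2}$$
Write $p_k=\sum_{j\text{ odd}}a_jH_j$, and put $\xi=(\Delta/\sum_j|a_j|)^2$. For some odd $j\le k$, the hypothesis gives
$$\big(\mathbb E[yH_j(\langle v,x\rangle)]\big)^2\ge\xi.\tag{3}$$

Direction guesses this $j$ uniformly among the odd numbers up to $k$. Let $G(x)$ be $\mathbf H_j(x)$ flattened into a matrix whose rows are indexed by the first tensor index, and let $A=\mathbb E[yG(x)]$. Then $\|A\|_F\le1$ by (2), and $\|A^\top v\|^2\ge\xi$ by (3).

Direction forms two independent empirical means $A_1,A_2$ of $yG(x)$, each from $m\ge\lambda d^{k/2}$ examples. Let $Q$ be the symmetric part of $A_1A_2^\top$. The output is one of the top $\lfloor4/\xi\rfloor$ eigenvectors of $Q$ (or of all of them, if there are fewer), chosen uniformly and given a uniform sign.

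**Estimation.** Here $\lesssim$ hides factors that depend on $k$ and are polynomial in $\ln(dm)$. Fix a matrix $P$ with at most $d^k$ rows and as many columns as $G$, and put $S=yG(x)P^\top$. For unit vectors $u$ of the appropriate dimensions, applying (2) to each coordinate gives
$$\mathbb E\|S^\top u\|^2\le\|P\|_F^2,\qquad\mathbb E\|Su\|^2\le d\|P\|^2,\qquad\mathbb E\|S\|_F^2\le d\|P\|_F^2.$$
The variable $\|S\|_F^2$ is a sum of squares of polynomials of degree $j$. By Lemma 13, its $L_q$ norm is at most $(2q)^j$ times its mean. Taking $q=\lceil\log_2m\rceil$ shows that the maximum of $m$ independent copies has expectation $\lesssim d\|P\|_F^2$. Lemma 14, applied to the centered copies of $S$, now yields
$$\mathbb E\|(A_i-A)P^\top\|^2\lesssim\frac{\|P\|_F^2+d\|P\|^2}{m}+\frac{d\|P\|_F^2}{m^2}.\tag{4}$$

For $\lambda\ge1$ we have $d/m\le1/\lambda$ and $d^j/m^2\le1/\lambda^2$. Taking $P=I$ in (4) gives $\mathbb E\|A_2\|^2\lesssim1+d^{j-1}/m$. Also $\mathbb E\|A_2\|_F^2\le1+d^j/m$ by (2). Decompose
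$$A_1A_2^\top-AA^\top=(A_1-A)A_2^\top+A(A_2-A)^\top.$$
Apply (4) to the first term with $P=A_2$, conditionally on $A_2$, and to the transpose of the second with $P=A$. This gives
$$\mathbb E\|Q-AA^\top\|^2\lesssim\frac dm+\frac{d^j}{m^2}\lesssim\frac1\lambda.$$
So for a suitable $\lambda=O_{k,\Delta}(\mathrm{polylog}\,d)$, we have $\|Q-AA^\top\|\le\xi/4$ with probability at least $\frac12$.

**Rounding.** Suppose this event holds. Since $\mathrm{tr}\,AA^\top\le1$, Weyl's inequality shows that at most $4/\xi$ eigenvalues of $Q$ are at least $\xi/2$. Let $\Pi$ project onto their eigenvectors. Then
$$\tfrac34\xi\le v^\top Qv\le\tfrac12\xi+\tfrac54\|\Pi v\|^2,$$
so $\|\Pi v\|^2\ge\xi/5$. One of these eigenvectors therefore has $|\langle e,v\rangle|\ge\xi/5$. The guess of $j$, the estimate, the eigenvector and the sign are all right with probability at least $\frac1k\cdot\frac12\cdot\frac\xi4\cdot\frac12$. The lemma holds with $c=\xi/(16k)$. ∎

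### Proof of Lemma 7

With probability at least $\frac12$, we have $\langle u_0,w^\star\rangle\ge\max(0,1-r^2/2)$. Assume this.

Suppose that $u_i$ is not good and that $\langle u_i,w^\star\rangle\ge0$. Write $w^\star=\cos\theta\,u_i+\sin\theta\,v$ with $v\perp u_i$. Then $\sin\theta\ge\rho/2$, and Lemma 3 gives $\mathbb E_{D_{u_i,b}}[y\,p_k(\langle v,x\rangle)]\ge\Delta$. By Lemma 6, with conditional probability at least $c$ we have $\langle e_i,v\rangle\ge c$. In that case
$$\langle u_{i+1},w^\star\rangle\ge\cos\theta-\alpha^2+\frac{\alpha c\rho}2=\langle u_i,w^\star\rangle+\alpha^2.$$

With probability at least $c^M$, this gain occurs at every step until a good iterate appears or the loop ends. Since $M\alpha^2\ge r^2/2$, one of $u_0,\ldots,u_M$ is then good. It is returned with probability at least $1/(M+1)$. ∎

### Proof of Remark 12

Choose an odd $k\ge3$ with $\eta<\eta_k$. It suffices to implement Direction with $O(d)$ membership queries.

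For $x\in u_i^\perp$, let $\mu(x)$ be the mean label under $D_{u_i,b}$ given that the projection is $x$. One query, with a random coordinate along $u_i$, returns a label with this mean. Let $f(x)=\mathbb E\,\mu((x+x')/\sqrt2)$, where $x'$ is standard Gaussian in $u_i^\perp$. Then
$$\nabla f(x)=\mathbb E\big[\mu((x+x')/\sqrt2)\,x'\big],\qquad\|\nabla f(x)\|\le1.$$
Integration by parts gives
$$\mathbb E\big[\partial_vf(x)\,H_{j-1}(\langle v,x\rangle)\big]=\sqrt j\,2^{-j/2}\,\mathbb E[yH_j(\langle v,x\rangle)].$$
By (3), $\mathbb E(\partial_vf)^2\ge2\beta^2$, where $\beta^2=2^{-k-1}\xi$. Hence $|\partial_vf(x)|\ge\beta$ with probability at least $\beta^2$.

At a random $x$, an average of $O(d/\beta^2)$ queries estimates $\nabla f(x)$ to within $\beta/2$ with probability at least $\frac12$. The normalized estimate, with a uniform sign, has inner product at least $\beta/3$ with $v$ with probability at least $\beta^2/4$. ∎

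## E Proof of Theorem 9

For a unit vector $v$, let $D_v$ have labels $y=g_k(\langle v,x\rangle)$. By Lemma 2, it has $(\eta,b_0)$-band noise with respect to $v$. Let $D_0$ have uniform labels independent of $x$. We show that for uniformly random $v$, the exact answers for $D_0$ are very likely valid for $D_v$.

Fix a query with $p=\mathbb E\chi\ge1/N$. Any answer is valid for the other queries. Put $f(x)=\frac12\chi(x)(\phi(x,1)-\phi(x,-1))$, so that $|f|\le\chi$. The exact answers under $D_v$ and $D_0$ differ by $X(v)/p$, where
$$X(v)=\mathbb E[f(x)\,g_k(\langle v,x\rangle)].$$

Set
$$\ell=k+2,\qquad q=\lceil\log_2N\rceil\ge2,\qquad K=\ell+q,\qquad\kappa=Kq^3/d.$$
Choose $C_k'$ large enough that the hypothesis implies $\tau\ge20(16\kappa)^{\ell/4}$. If $\kappa>\frac1{16}$, then $\tau\ge1\ge|X(v)|/p$ and the answer is valid. So assume $\kappa\le\frac1{16}$.

We use two facts about independent uniform unit vectors $v,v'$. First, for integers $s\ge1$,
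$$\mathbb E\langle v,v'\rangle^{2s}\le(2s-1)!!/d^s\le(s/d)^s.$$
Second, for $\varphi$ and a bounded family $(G_v)$ in Gaussian $L_2$,
$$\mathbb E_v\langle\varphi,G_v\rangle^{2q}=\big\langle\varphi^{\otimes2q},\mathbb E_vG_v^{\otimes2q}\big\rangle\le\|\varphi\|_2^{2q}\,\big(\mathbb E\langle G_v,G_{v'}\rangle^{2q}\big)^{1/2}.$$
Together they show that if $|\langle G_v,G_{v'}\rangle|\le|\langle v,v'\rangle|^j$ for all $v,v'$, then
$$\big\|\langle\varphi,G_v\rangle\big\|_{L_{2q}(v)}\le\|\varphi\|_2\,(jq/d)^{j/4}.\tag{5}$$

By Lemma 2, $g_k=\sum_{j\ge\ell}\beta_jH_j$ with $\sum_j\beta_j^2=1$. Recall that $H_i(\langle v,\cdot\rangle)$ and $H_j(\langle v',\cdot\rangle)$ have inner product $\mathbf 1\{i=j\}\langle v,v'\rangle^j$.

**Low degrees.** Let $f_j$ be the degree-$j$ Hermite component of $f$. Hölder's inequality and Lemma 13 give
$$\|f_j\|_2^2=\langle f,f_j\rangle\le p^{1-1/q}\|f_j\|_q\le2p\,q^{j/2}\|f_j\|_2.$$
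Apply (5) with $\varphi=f_j$ and $G_v=H_j(\langle v,\cdot\rangle)$. Each degree $j$ with $\ell\le j<K$ contributes at most $2p\kappa^{j/4}$ to $\|X\|_{2q}$. These contributions sum to at most $4p\kappa^{\ell/4}$.

**High degrees.** Apply (5) with $\varphi=f$ and $G_v=\sum_{j\ge K}\beta_jH_j(\langle v,\cdot\rangle)$. These degrees together contribute at most
$$\kappa^{K/4}\le2^{-q}\kappa^{\ell/4}\le p\,\kappa^{\ell/4}.$$

Thus $\|X\|_{2q}\le5p\kappa^{\ell/4}$. By Markov's inequality, $\mathbb P_v(|X(v)|>p\tau)\le4^{-2q}\le N^{-4}$.

Let the oracle give the exact answer for $D_0$ whenever that answer is valid. Fix the algorithm's randomness and consider its run on $D_0$. Its queries and its output $\hat w$ in this run do not depend on $v$. Except with probability $N^{-3}$ over $v$, its run on $D_v$ is identical. Finally,
$$\mathbb P_v(\|\hat w-v\|\le1)=\mathbb P_v\big(\langle\hat w,v\rangle\ge\tfrac12\big)\le4/d.$$
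Averaging over the algorithm's randomness shows that some $v$ has the stated property. ∎

## F Proof of Proposition 10

**The case $\eta\le\eta_1$.** Let $w_\varphi=\cos\varphi\,w^\star+\sin\varphi\,e$ for a unit vector $e\perp w^\star$. Let $v_\varphi=-\frac{d}{d\varphi}w_\varphi$, so that $w^\star=\cos\varphi\,w_\varphi+\sin\varphi\,v_\varphi$. For $b\le b_0$, define
$$F_b(\varphi)=\mathbb E\big[y\,\mathrm{clip}(\langle w_\varphi,x\rangle/b)\big],$$
where clip truncates to $[-1,1]$. By (1) and Lemma 3, for $\varphi\in(0,\pi)$,
$$F_b'(\varphi)=-\frac{\mathbb P(B_{w_\varphi,b})}{b}\,\mathbb E_{D_{w_\varphi,b}}[y\langle v_\varphi,x\rangle]\le\min\Big(1,\frac{2t_*b}{\sin\varphi}\Big).$$
Integrating and letting $b\to0$ gives $\mathbb E[y\,h_{w_\varphi}]\le\mathbb E[y\,h_{w^\star}]$ for all $\varphi\in[0,\pi]$.

**The case $\eta>\eta_1$.** Choose $t<t_*$ with $\mathbb P(|z|>t)<\eta$. Let $w'$ be at a small angle $\varphi$ from $w^\star$, and let $x_V$ be the projection of $x$ onto their span. Flip the label exactly when $h_{w'}(x)\ne h_{w^\star}(x)$ and $\|x_V\|>t$. The flipped fraction of the disagreement region is $e^{-t^2/2}>\frac12$, so $h_{w'}$ has smaller error than $h_{w^\star}$.

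Take $b_0=\varphi$, and condition on $\langle w,x\rangle=s$ with $|s|\le\varphi$. Then $x_V$ is Gaussian, its mean has norm at most $\varphi$, and its covariance has eigenvalues $1$ and $\sigma^2\le1$.

- If $\sigma\le\sqrt\varphi$, the flip probability is at most $\mathbb P(|z|+\sqrt\varphi\,|z'|+\varphi>t)$, where $z'$ is an independent copy of $z$. This tends to $\mathbb P(|z|>t)$ as $\varphi\to0$.
- If $\sigma>\sqrt\varphi$, removing the mean changes probabilities by at most $\varphi/\sigma$, and whitening stretches angles by a factor of at most $1/\sigma$. The disagreement region therefore has probability at most $2\varphi/\sigma\le2\sqrt\varphi$.

For small $\varphi$, both bounds are below $\eta$. ∎

## G Auxiliary lemmas

**Lemma 13 (Gaussian hypercontractivity; see O'Donnell, 2014).** If $f$ is a polynomial of degree at most $j$ in independent standard Gaussians and $q\ge2$, then $\|f\|_q\le(q-1)^{j/2}\|f\|_2$.

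**Lemma 14 (Tropp, 2016, Theorem I).** Let $S_1,\ldots,S_m$ be independent mean-zero $d_1\times d_2$ random matrices with sum $Z$. For an absolute constant $C$ and $\ell=C\ln(d_1+d_2)$,
$$\mathbb E\|Z\|^2\le\ell\,\max\big(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\big)+\ell^2\,\mathbb E\max_i\|S_i\|^2.$$
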